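\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tb}{\textbf}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{theoremA}{Theorem}[section]
\newtheorem{lemmaA}[theoremA]{Lemma}

\title{Corrected Nystr\"om Kernel Stein Discrepancy:\\ $\sqrt n$-Consistency in $\O(n\log n)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel Stein discrepancy (KSD) compares a sample with a target whose normalizing constant may be unknown. Kalinke, Szab\'o and Sriperumbudur showed that a Nystr\"om approximation of KSD is $\sqrt n$-consistent if the Stein feature map is sub-Gaussian and its covariance $C$ has fast spectral decay; the resulting runtime is at least of order $n^{3/2}$. We add a correction to their estimator that recovers the mass lost by the projection. It inspects many random features and abandons most of them after a few data points. With probability $1-\delta$, the error is $\O\big(\sqrt{\trace(C)\log(1/\delta)/n}\big)$, and the expected runtime is $\O(n\log n)$. This holds for every twice continuously differentiable translation-invariant base kernel whose frequencies can be sampled, with constants that do not depend on the dimension. Neither sub-Gaussianity nor spectral decay is needed, only $\trace(C)<\infty$. We also prove that the logarithm in the runtime is necessary for adaptive algorithms that access the kernel through bounded random features.
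\end{abstract}

\section{INTRODUCTION}

Embedding probability measures into a reproducing kernel Hilbert space (RKHS) turns their comparison into the computation of a norm. For two samples, this gives the maximum mean discrepancy (MMD; \citealt{gretton12}). For a sample and a model known through its score function, it gives the kernel Stein discrepancy (KSD; \citealt{chwialkowski16,liu16,gorham17}), a standard tool for goodness-of-fit testing and for assessing samplers. The classical KSD estimators converge at rate $n^{-1/2}$, which is minimax optimal \citep{cribeiro26,gogolashvili26}, but they take quadratic time.

Several accelerations exist. Those of \citet{jitkrittum17} and \citet{huggins18} run in (near-)linear time and replace KSD by another discrepancy. \citet{kalinke25} keep the discrepancy and apply the Nystr\"om mean embedding of \citet{chatalic22}, at cost $\O(mn+m^3)$ for $m$ Nystr\"om points. Their main theorem assumes a sub-Gaussian feature map. It gives the rate $n^{-1/2}$ in time $n^{3/2}$, up to logarithms, under exponential spectral decay, and gives no speed-up under slow polynomial decay. The subsequent analysis of Nystr\"om-KSD tests \citep{kalinke26} retains the sub-Gaussian assumption.

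Related techniques have other restrictions. Kernel thinning accelerates MMD tests and Stein-based compression under tail, growth, or low-rank conditions \citep{domingo23,li24,carrell25}. \citet{choi26} avoid such conditions for MMD with product kernels, in subquadratic time when the dimension is $o(\log n/\log\log n)$. The fast kernel summation of \citet{backurs21} is designed for nonnegative entries, whereas KSD measures the cancellation in a signed sum. To our knowledge, no near-linear-time KSD estimator with a dimension-free $n^{-1/2}$ error bound is available.

This article constructs one. Our \tb{contributions} are threefold.
\begin{enumerate}
\item We give an unbiased estimator of the squared RKHS norm of any signed combination of $n$ Stein features. It determines the norm to accuracy of order $N^{-1/2}$ in expected time $\O(n+N\log N)$ (Lemma~\ref{lem:sketch}).
\item We use it to correct the Nystr\"om-KSD estimator. With high probability, the result lies between the Nystr\"om estimator and the quadratic-time one, so it inherits the bound of \citet{kalinke25}. It also obeys a second bound, free of the effective dimension (Theorem~\ref{thm:main}). This yields $\sqrt n$-consistency in time $\O(n\log n)$ under a second moment condition (Corollary~\ref{cor:main}).
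\item We show that order $n\log n$ random feature evaluations are necessary (Theorem~\ref{thm:lower}).
\end{enumerate}
The correction needs a random feature representation of the kernel (Assumption~\ref{ass:features}). The Gaussian, inverse multiquadric (IMQ), and linear kernels considered by \citet{kalinke25} all have one.

We build on several known ideas. Random Fourier features are due to \citet{rahimi07}, and \citet{huggins18} used importance-sampled features for Stein discrepancies. Estimating each term of a sum to a random precision is the precision sampling of \citet{andoni11}, the closest precursor of our sketch. Reweighting a randomly truncated computation to remove its bias appears in \citet{rhee15}, and adaptive inner sample sizes in \citet{giles19}. Treating a projection exactly and the remainder stochastically is the principle of Hutch++ \citep{meyer21}. Our lower bound uses a population of coins, as studied by \citet{jamieson16} and \citet{lee21}. The new ingredients are a stopping rule that loses only one logarithm, its use for KSD, and the matching lower bound.

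Sections~\ref{sec:notations} and~\ref{sec:problem} fix the setting. Section~\ref{sec:proposed} presents the estimator and its guarantees, and Section~\ref{sec:limitations} discusses their scope. The appendices contain the proofs.

\section{NOTATIONS}\label{sec:notations}

We write $[n]=\{1,\ldots,n\}$ and $y_+=\max(y,0)$, and use the convention $0/0=0$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. Norms and inner products without a subscript are those of the ambient Euclidean or Hilbert space. The sub-Gaussian Orlicz norm is $\|\cdot\|_{\psi_2}$, the indicator of an event $A$ is $\mathbf 1_A$, and $\mathbf K^-$ is the pseudo-inverse of a matrix $\mathbf K$. The RKHS of a kernel $k$ is $\H_k$, and $\KL$ is the Kullback--Leibler divergence.

Runtimes count one unit for evaluating a kernel or a random feature, for drawing a feature, and for an elementary operation on feature vectors. For the Gaussian and IMQ kernels on $\R^d$, a unit amounts to $\O(d)$ scalar operations once the $n$ scores have been computed.

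\section{PROBLEM FORMULATION}\label{sec:problem}

Let the target have a positive, continuously differentiable density $p$ on $\R^d$, with score $s=\nabla\log p$. Let $k$ be a twice continuously differentiable kernel. The Stein operator $T_p\mathbf f=\langle s,\mathbf f\rangle+\operatorname{div}\mathbf f$ maps $\H_k^d$ onto the RKHS $\H$ of the Stein kernel
\begin{equation}\label{eq:hp}
h_p(x,y)=\sum_{l=1}^d\big(s_l(x)+\partial_{x_l}\big)\big(s_l(y)+\partial_{y_l}\big)k(x,y).
\end{equation}
Put $\phi(x)=h_p(\cdot,x)$. Throughout, $X\sim\Q$ satisfies $\E h_p(X,X)<\infty$, and
\[
\mu=\E\phi(X),\qquad C=\E\big[(\phi(X)-\mu)\otimes(\phi(X)-\mu)\big],\qquad \tau=\trace(C).
\]
The quantity to be estimated is the KSD $S=\|\mu\|$. For points $x_1,\ldots,x_n$, let
\[
\hat\mu=\frac1n\sum_{i=1}^n\phi(x_i),\qquad S_n=\|\hat\mu\|,\qquad
\hat\tau=\frac1n\sum_{i=1}^n\|\phi(x_i)-\hat\mu\|^2,\qquad
\hat\kappa=\frac1n\sum_{i=1}^nh_p(x_i,x_i).
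\]
Thus $S_n^2$ is the quadratic-time V-statistic, and $\hat\kappa=\hat\tau+S_n^2$.

The Nystr\"om method draws $\tilde x_1,\ldots,\tilde x_m$ uniformly with replacement from these points. Let $P_m$ be the orthogonal projection onto the span of the $\phi(\tilde x_j)$, let $\mathbf K=[h_p(\tilde x_j,\tilde x_l)]_{j,l=1}^m$, and let $\beta_j=\langle\hat\mu,\phi(\tilde x_j)\rangle$. The estimator of \citet{kalinke25} is
\begin{equation}\label{eq:nystrom}
\tilde S^2=\|P_m\hat\mu\|^2=\beta^{\mathsf T}\mathbf K^-\beta .
\end{equation}
It falls short of $S_n^2$ by $\|(I-P_m)\hat\mu\|^2$. Making the residual small can be expensive. We show that estimating the length of a residual is cheap.

\section{PROPOSED CORRECTED NYSTR\"OM-KSD}\label{sec:proposed}

Section~\ref{sec:estimator} defines the estimator, Section~\ref{sec:bootstrap} treats the bootstrap statistic, and Section~\ref{sec:guarantees} states the error bounds.

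\subsection{The Corrected Estimator}\label{sec:estimator}

Our assumption places no restriction on $\Q$.

\begin{assumption}[Random features]\label{ass:features}
One can sample from a probability measure $\nu$ and evaluate a measurable map $z(x,\omega)$ with values in a Euclidean space such that, for a known $b\ge1$ and all $x,y,\omega$,
\[
h_p(x,y)=\E_{\omega\sim\nu}\langle z(x,\omega),z(y,\omega)\rangle,\qquad
\|z(x,\omega)\|^2\le b^2h_p(x,x).
\]
\end{assumption}

\begin{example}[Translation-invariant kernels]\label{ex:fourier}
Let $k$ be translation-invariant and nonconstant, scaled so that $k(x,x)=1$. By Bochner's theorem, $k(x,y)=\int e^{\mathrm i\langle\omega,x-y\rangle}\,\mathrm d\Xi(\omega)$ for a probability measure $\Xi$. The differentiability of $k$ makes $v=\int\|\omega\|^2\,\mathrm d\Xi(\omega)>0$ finite. Identify $\mathbb C^d$ with $\R^{2d}$ and set
\[
\mathrm d\nu=\frac{v+\|\omega\|^2}{2v}\,\mathrm d\Xi,\qquad
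z(x,\omega)=\sqrt{\frac{2v}{v+\|\omega\|^2}}\;e^{\mathrm i\langle\omega,x\rangle}\big(s(x)+\mathrm i\omega\big).
\]
Differentiating under the integral in \eqref{eq:hp} gives the required representation, and $h_p(x,x)=\|s(x)\|^2+v$. Moreover,
\[
\|z(x,\omega)\|^2=\frac{2v\big(\|s(x)\|^2+\|\omega\|^2\big)}{v+\|\omega\|^2}\le 2h_p(x,x).
\]
Hence $b=\sqrt2$, for every target and every dimension.

For the usual kernels, a draw from $\nu$ is $\sqrt{2G\chi^2_{d+2\xi}}$ times a uniform unit vector, where $\xi$ is a fair coin in $\{0,1\}$ and the other variables are independent given $\xi$. For the Gaussian kernel $e^{-\gamma\|x-y\|^2}$, take $G=\gamma$. For the IMQ kernel $(1+\|x-y\|^2/c^2)^{-r}$, take $G$ gamma distributed with shape $r+\xi$ and rate $c^2$.
\end{example}

Example~\ref{ex:fourier} extends to tilted kernels $a(x)k(x,y)a(y)$ with smooth $a>0$: replace $s$ by $s+\nabla\log a$ and multiply $z$ by $a$. Kernels with an explicit finite-dimensional feature map satisfy the assumption with $b=1$. Sums of admissible kernels are handled by concatenating their features.

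\paragraph{The norm sketch.}
Let $g=\sum_iw_i\phi(y_i)$ be a finite combination with real weights, and let $\rho=b\sum_i|w_i|\,\|\phi(y_i)\|$. If $\rho=0$, the sketch returns $0$. Otherwise, a \emph{probe} of a feature $\omega$ draws a fresh index $J$ with $\P(J=i)=b|w_i|\,\|\phi(y_i)\|/\rho$ and returns
\[
Z=\operatorname{sign}(w_J)\,\frac{z(y_J,\omega)}{b\,\|\phi(y_J)\|}.
\]
With $f(\omega)=\E[Z\mid\omega]=\rho^{-1}\sum_iw_iz(y_i,\omega)$, Assumption~\ref{ass:features} gives
\begin{equation}\label{eq:probe}
\|Z\|\le1,\qquad \E_{\omega\sim\nu}\|f(\omega)\|^2=\|g\|^2/\rho^2 .
\end{equation}

Two extreme cases explain the construction. An average of $1/N$ in \eqref{eq:probe} may come from a fraction $1/N$ of features with $\|f\|\approx1$, which calls for $N$ features. It may also come from $\|f\|^2\approx1/N$ everywhere, which calls for $N$ probes per feature. Providing for both cases in advance costs $N^2$, so we decide sequentially how long to probe each feature.

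Fix a positive integer $N$ and put $A=2+2\sqrt{\log N}$. A \emph{trial} draws $\omega\sim\nu$ and an independent $U\sim\operatorname{Unif}(0,1)$, sets $\pi_0=1$, and repeats the following for $t=1,2,\ldots$
\begin{enumerate}
\item Draw a probe $Z_t$ of $\omega$. Update $\bar Z_t=\frac1t\sum_{l\le t}Z_l$ and $\pi_t=\min\{\pi_{t-1},\,\|\bar Z_t\|^2+1/t\}$.
\item If $U>\pi_t$, stop and return $Y=0$.
\item Otherwise, if $\sqrt t\,\|\bar Z_t\|\ge A$ or $t=N$, form two averages $\bar Z'$ and $\bar Z''$ of $t$ fresh probes of $\omega$ each, stop, and return $Y=\langle\bar Z',\bar Z''\rangle/\pi_t$.
\end{enumerate}
The sketch runs $N$ independent trials and outputs $W_N(g)=\frac{\rho^2}{N}\sum_{l=1}^NY_l$.

\begin{lemma}[Norm sketch]\label{lem:sketch}
Under Assumption~\ref{ass:features},
\begin{equation}\label{eq:sketch}
\E W_N(g)=\|g\|^2,\qquad
\operatorname{Var}W_N(g)\le\frac{24\rho^2\|g\|^2}{N}+\frac{16\rho^4}{N^2},
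\end{equation}
and the expected number of probes is at most $252N\log(eN)$. With probability at least $3/4$,
\begin{equation}\label{eq:sketch-root}
\Big|\sqrt{W_N(g)_+}-\|g\|\Big|\le\frac{11\rho}{\sqrt N}.
\end{equation}
\end{lemma}

\paragraph{The correction.}
The Nystr\"om weights $\mathbf K^-\beta$ can be large, which would inflate $\rho$. We therefore sketch the residual of the best single Nystr\"om point. Let $j^*$ maximize $\beta_j^2/\mathbf K_{jj}$ over $j\in[m]$, and set
\[
g_0=\frac{\beta_{j^*}}{\mathbf K_{j^*j^*}}\phi(\tilde x_{j^*}),\qquad g=\hat\mu-g_0,\qquad
\rho=b\Big(\frac1n\sum_{i=1}^n\|\phi(x_i)\|+\|g_0\|\Big).
\]
Here $g$ is viewed as a combination of $n+1$ features. Given $\delta\in(0,1)$, let $\hat R$ be the median of $\lceil8\log(2/\delta)\rceil$ independent copies of $\sqrt{W_N(g)_+}$. The \emph{corrected Nystr\"om-KSD estimator} $\hat S\ge0$ is defined by
\begin{equation}\label{eq:estimator}
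\hat S^2=\max\Big\{\tilde S^2,\ \|g_0\|^2+\big(\hat R-11\rho/\sqrt N\big)_+^2\Big\}.
\end{equation}

\begin{remark}[Runtime complexity]\label{rem:runtime}
After $\O(n)$ preprocessing, the alias method \citep{vose91} draws $J$ in constant time. By Lemma~\ref{lem:sketch}, the expected cost of \eqref{eq:estimator} is therefore $\O\big(mn+m^3+N\log(eN)\log(2/\delta)\big)$.
\end{remark}

\subsection{Sketching the Bootstrap}\label{sec:bootstrap}

The wild bootstrap of \citet{chwialkowski16} uses $B_n=\|g_\epsilon\|^2$, where $g_\epsilon=\frac1n\sum_i\epsilon_i\phi(x_i)$; we take the signs $\epsilon_i$ independent and uniform. In this case $\rho^2\le b^2\hat\kappa$ and $\E_\epsilon B_n=\hat\kappa/n$. Conditionally on the data, \eqref{eq:sketch} gives
\[
\E\big(nW_N(g_\epsilon)-nB_n\big)^2\le\hat\kappa^2\Big(\frac{24b^2n}{N}+\frac{16b^4n^2}{N^2}\Big).
\]
For an i.i.d.\ sample, each replicate $nB_n$ is thus reproduced up to $o_P(1)$ as soon as $N/n\to\infty$, however slowly.

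\subsection{Guarantees}\label{sec:guarantees}

We start from the result to be improved. Write $\mathcal N(\lambda)=\trace\big(C(C+\lambda I)^{-1}\big)$ for the effective dimension.

\begin{theorem}[{\citealt[Theorem~2]{kalinke25}}]\label{thm:known}
Let the sample be i.i.d.\ from $\Q$, let $C\ne0$, and suppose that
\begin{equation}\label{eq:subgauss}
\|\langle\phi(X)-\mu,u\rangle\|_{\psi_2}\lesssim\|\langle\phi(X)-\mu,u\rangle\|_{L_2(\Q)}\quad\text{for all }u\in\H .
\end{equation}
If $m\gtrsim\max\{\tau/\|C\|_{\mathrm{op}},\log(12/\delta)\}$, then, for a constant $c>1$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:known}
|S-\tilde S|\lesssim\frac{\sqrt\tau\log(6/\delta)}{n}+\sqrt{\frac{\tau\log(6/\delta)}{n}}
+\frac{\sqrt{\tau\log(12n/\delta)\log(12/\delta)\,\mathcal N(c\tau/m)}}{m}.
\end{equation}
\end{theorem}

There are two obstacles to using this bound. First, its hypothesis excludes continuous data for the most common kernels.

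\begin{lemma}[Sub-Gaussianity forces finite support]\label{lem:support}
In Example~\ref{ex:fourier}, suppose that $\Xi$ has a Lebesgue density that is bounded away from zero on compact sets, as it does for the Gaussian and IMQ kernels. If \eqref{eq:subgauss} holds with any finite constant, then $\Q$ has finite support.
\end{lemma}

Second, without further assumptions the projection alone can be inaccurate unless $m\gtrsim n$.

\begin{example}[Projection alone is not enough]\label{ex:projection}
Let $d=1$, $p(x)\propto e^{-\sqrt{1+x^2}}$, and $k(x,y)=e^{-(x-y)^2/2}$. Let $\Q$ be uniform on $\{\Delta,2\Delta,\ldots,2m\Delta\}$, so that $\tau\le2$. As $\Delta\to\infty$, the Stein Gram matrix of these points tends to $2\mathbf I_{2m}$. Hence $S\to m^{-1/2}$, while the largest possible value of $\|P_m\mu\|$ tends to $(2m)^{-1/2}$. Since $\tilde S\le\|P_m\mu\|+\|\hat\mu-\mu\|$, for large $\Delta$ we get
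\[
\E|S-\tilde S|\ge\frac1{4\sqrt m}-\sqrt{\frac2n}.
\]
\end{example}

Our main result removes both obstacles.

\begin{theorem}[Consistency of corrected Nystr\"om-KSD]\label{thm:main}
Let Assumption~\ref{ass:features} hold, and let $\delta\in(0,1)$, $N\ge1$, and $m\ge\log_2(2/\delta)$. For arbitrary points $x_1,\ldots,x_n$, with probability at least $1-\delta$ over the randomness of the estimator,
\begin{equation}\label{eq:sandwich}
\tilde S\le\hat S\le S_n\le\hat S+170\,b\sqrt{\hat\tau/N}.
\end{equation}
On this event,
\begin{equation}\label{eq:main}
|S-\hat S|\le\|\hat\mu-\mu\|+\min\Big\{\|(I-P_m)\hat\mu\|,\ 170\,b\sqrt{\hat\tau/N}\Big\}.
\end{equation}
\end{theorem}

\citet{kalinke25} obtain \eqref{eq:known} by bounding $\|\hat\mu-\mu\|+\|(I-P_m)\hat\mu\|$, so the first entry of the minimum transfers their guarantee to $\hat S$. The second entry is of the order of the sampling error once $N=n$, whatever the spectrum of $C$. A median over blocks then gives sub-Gaussian deviations from second moments alone.

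\begin{corollary}[$\sqrt n$-consistency in $\O(n\log n)$ time]\label{cor:main}
Let Assumption~\ref{ass:features} hold and let the sample be i.i.d.\ from any $\Q$ with $\E h_p(X,X)<\infty$. Let $\delta\in(0,1/2]$ and $q=\lceil8\log(1/\delta)\rceil\le n$. On each of $q$ disjoint blocks of size $n_0=\lfloor n/q\rfloor$, compute \eqref{eq:estimator} independently with $m=4$, $N=n_0$, and confidence parameter $1/8$. With probability at least $1-\delta$, the median $\hat S_{\mathrm{med}}$ of the results satisfies
\begin{equation}\label{eq:cor}
|S-\hat S_{\mathrm{med}}|\lesssim b\sqrt{\frac{\tau\log(1/\delta)}{n}}.
\end{equation}
The expected runtime is $\O(n\log n)$, uniformly in $\Q$ and $\delta$.
\end{corollary}

The next result shows that the logarithm in the runtime cannot be removed by a better probing strategy. A \emph{feature-query algorithm} knows $p$, the points, and the values $h_p(x_i,x_i)$. Its only other access to the kernel is to read entries of the array $\big(z(x_i,\omega_j)\big)_{i\in[n],\,j\ge1}$, where the $\omega_j$ are unobserved i.i.d.\ draws from $\nu$. It may be randomized and may choose each entry after seeing the previous ones.

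\begin{theorem}[Optimality of the sketch]\label{thm:lower}
Let $d=1$, let $x_1,\ldots,x_n$ be distinct, and let $n^{-1/2}\le\varepsilon\le1/100$. Suppose that, for every kernel and representation satisfying Assumption~\ref{ass:features} with $b=1$ and $h_p(x_i,x_i)=1$ for all $i$, a feature-query algorithm reads at most $M$ entries in expectation and estimates $S_n$ within $\varepsilon$ with probability at least $3/4$. Then
\[
M\gtrsim\varepsilon^{-2}\log(1/\varepsilon).
\]
\end{theorem}

Lemma~\ref{lem:sketch} with $g=\hat\mu$ and $N=\lceil121/\varepsilon^2\rceil$ attains this bound. At accuracy $n^{-1/2}$, the feature-query complexity is therefore $\Theta(n\log n)$.

\begin{remark}\label{rem:main}~
\begin{enumerate}[label=(\alph*)]
\item \tb{Comparison of the bounds.} For translation-invariant kernels, $b=\sqrt2$, so \eqref{eq:cor} is the middle term of \eqref{eq:known} up to an absolute constant. The other two terms, condition \eqref{eq:subgauss}, and the requirement $m\gtrsim\tau/\|C\|_{\mathrm{op}}$ are gone. The remaining condition on $\Q$ is $\E\|s(X)\|^2<\infty$, which is what makes $\tau$ finite.

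\item \tb{Comparison of the runtimes.} If $\mathcal N(\lambda)\lesssim\lambda^{-\gamma}$, then \eqref{eq:known} reaches the rate $n^{-1/2}$ with $m\asymp n^{1/(2-\gamma)}$, that is, in time $n^{3/(2-\gamma)}$, up to logarithms. This is subquadratic only for $\gamma<1/2$. Corollary~\ref{cor:main} takes time $\O(n\log n)$ for every spectrum.

\item \tb{Role of the two components.} The speed-up comes from the sketch. The Nystr\"om step supplies the first inequality in \eqref{eq:sandwich} and replaces the uncentered scale $\hat\kappa$ of the sketch by the centered scale $\hat\tau$.

\item \tb{Dependent data and other discrepancies.} Theorem~\ref{thm:main} holds for fixed points, so it covers the output of a Markov chain. Lemma~\ref{lem:sketch} uses no Stein structure. With ordinary Fourier features and weights of both signs, it also approximates the empirical MMD within $\O(n^{-1/2})$ in time $\O(n\log n)$, in any dimension.

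\item \tb{The U-statistic.} \citet{gogolashvili26} shows that $\sqrt{(U_n)_+}$, where $U_n=\frac n{n-1}(S_n^2-\hat\kappa/n)$, attains the minimax scale, which involves the Hilbert--Schmidt norm of the covariance. Replacing $S_n^2$ by $W_N(\hat\mu)$ gives an unbiased estimator $\hat U_n$ of $S^2$. For fixed $\Q$, \eqref{eq:sketch} yields $\hat U_n-U_n=\O_P(S_nN^{-1/2}+N^{-1})$. If $N/n\to\infty$, this is $o_P(1/n)$ when $S=0$ and $o_P(n^{-1/2})$ when $S>0$. In both cases, $(\hat U_n)_+^{1/2}-(U_n)_+^{1/2}=o_P(n^{-1/2})$.
\end{enumerate}
\end{remark}

\section{LIMITATIONS}\label{sec:limitations}

Our guarantees concern a modified estimator; Example~\ref{ex:projection} shows that some modification is necessary. The correction requires Assumption~\ref{ass:features} and is unavailable for a kernel given only through its values. Theorem~\ref{thm:lower} is a statement about feature queries, and does not exclude a linear-time method that exploits a particular kernel. The uniform bound \eqref{eq:cor} is on the trace scale, like \eqref{eq:known}; Remark~\ref{rem:main}(e) matches the U-statistic only asymptotically, for fixed $\Q$. We have not optimized the constants and report no experiments.

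\appendix
\numberwithin{equation}{section}

\section{PROOFS}

We prove the statements in their order of appearance. Auxiliary lemmas are in Appendix~\ref{sec:aux}, and the classical inequalities we use are in Appendix~\ref{sec:external}.

\subsection{Proof of Lemma~\ref{lem:sketch}}

We analyze one trial conditionally on $\omega$, and write $f=f(\omega)$ and $u=\|f\|^2\in[0,1]$. Extend the probes to an infinite i.i.d.\ sequence $(Z_t)_{t\ge1}$, independent of $U$, and define
\[
T=\min\{t\ge1:\sqrt t\,\|\bar Z_t\|\ge A\text{ or }t=N\},\qquad
L=\sup\{t\ge1:\|\bar Z_t\|^2<u/4\},
\]
with $\sup\emptyset=0$. Neither depends on $U$, and $u\,\E L\le8$ by Lemma~\ref{lem:last}. The sequence $(\pi_t)$ is nonincreasing, with $1/t\le\pi_t\le1$ for $t\ge1$. Thus the trial stops in step~3 exactly when $U\le\pi_T$, and it then does so at time $T$.

\paragraph{Mean.} Given $(Z_t)$, the event $\{U\le\pi_T\}$ has probability $\pi_T$, and the averages $\bar Z',\bar Z''$ are independent with mean $f$. Hence $\E Y=u$.

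\paragraph{Second moment.} Given $(Z_t)$, the Cauchy--Schwarz inequality and independence give $\E\langle\bar Z',\bar Z''\rangle^2\le(\E\|\bar Z'\|^2)^2\le(u+1/T)^2$. Therefore
\begin{equation}\label{eq:second}
\E Y^2\le\E\frac{(u+1/T)^2}{\pi_T}.
\end{equation}
For $t\le T$, the ratio $(u+1/T)/(\|\bar Z_t\|^2+1/t)$ is at most $4$ if $t>L$, and at most $1+ut\le1+uL$ if $t\le L$. Also $(u+1/T)/\pi_0\le2$. Taking the maximum of these ratios yields
\begin{equation}\label{eq:ratio}
\frac{u+1/T}{\pi_T}\le4+uL.
\end{equation}

Let $F=\{T<N,\ uT<1\}$. On $F$, we have $\sqrt T\,\|\bar Z_T-f\|\ge A-1=1+2\sqrt{\log N}$. For fixed $t$, the variable $\sqrt t\,\|\bar Z_t-f\|$ has mean at most $1$, and changes by at most $2/\sqrt t$ when one probe is changed. Theorem~\ref{thm:classical}(2) and a union bound over $t<N$ give $\P(F)\le Ne^{-2\log N}=1/N$. Now
\[
\E Y^2\stackrel{(a)}{\le}4\,\P(F)+\Big(2u+\frac1N\Big)\E(4+uL)\stackrel{(b)}{\le}24u+\frac{16}N .
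\]
In (a), we split \eqref{eq:second} along $F$. On $F$, the integrand is at most $(2/T)^2T\le4$. Off $F$, we have $u+1/T\le2u+1/N$ and apply \eqref{eq:ratio}. In (b), we insert the bounds on $\P(F)$ and $u\,\E L$. Integrating over $\omega$ with \eqref{eq:probe} and averaging $N$ independent trials proves \eqref{eq:sketch}.

\paragraph{Number of probes.} The probe $Z_{t+1}$ is drawn exactly when $t<T$ and $U\le\pi_t$. Given $(Z_t)$, the expected number of probes in the trial is thus
\[
\sum_{t=0}^{T-1}\pi_t+2T\pi_T\stackrel{(c)}{\le}3\sum_{t=0}^{T-1}\pi_t
\stackrel{(d)}{\le}3\Big[1+2u(T-1)+\sum_{t=1}^{N}\Big(2\|\bar Z_t-f\|^2+\frac1t\Big)\Big].
\]
Monotonicity gives (c), and (d) uses $\|\bar Z_t\|^2\le2u+2\|\bar Z_t-f\|^2$. Every $1\le t<T$ has $t\|\bar Z_t\|^2<A^2$, so either $t\le L$ or $ut<4A^2$. It follows that $u(T-1)\le4A^2+uL$. As $\E\|\bar Z_t-f\|^2\le1/t$ and $A^2\le8\log(eN)$, the expected number of probes per trial is at most
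\[
3\big[17+8A^2+3\log(eN)\big]\le252\log(eN).
\]

\paragraph{Square root.} Let $R=\|g\|$ and $\eta=\rho/\sqrt N$. By \eqref{eq:sketch} and Chebyshev's inequality, $|W_N(g)-R^2|\le10\eta R+8\eta^2$ with probability at least $3/4$. On this event, $W_N(g)\le(R+11\eta)^2$. The lower bound in \eqref{eq:sketch-root} is trivial if $R\le11\eta$. Otherwise,
\[
R^2-(R-11\eta)^2\ge11\eta R\ge10\eta R+8\eta^2,
\]
so $W_N(g)\ge(R-11\eta)^2$. \qed

\subsection{Proof of Lemma~\ref{lem:support}}

Sub-Gaussian norms dominate $L_4$-norms up to a constant. By the reproducing property and $|\E u(X)|\le\|u\|_{L_2(\Q)}$, condition \eqref{eq:subgauss} thus provides $K<\infty$ with
\begin{equation}\label{eq:l4}
\|u\|_{L_4(\Q)}\le K\|u\|_{L_2(\Q)}\quad\text{for all }u\in\H .
\end{equation}
Let $B$ be an open ball centered at a point $x_0$ of the support of $\Q$. Choose $\varphi\in C_c^\infty(B)$ with $\varphi(x_0)=0$ and $\partial_1\varphi(x_0)=1$. Let $\varphi_j$ be its Fourier inversion integral restricted to $\|\omega\|\le j$. Since the density of $\Xi$ is bounded below on that set, $\varphi_j\in\H_k$. Hence $u_j=s_1\varphi_j+\partial_1\varphi_j\in\H$.

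Both $\varphi_j\to\varphi$ and $\partial_1\varphi_j\to\partial_1\varphi$ uniformly, and $s_1\in L_2(\Q)$. Thus $u_j\to u=s_1\varphi+\partial_1\varphi$ pointwise and in $L_2(\Q)$. By Fatou's lemma, $u$ satisfies \eqref{eq:l4}. It is continuous, equals $1$ at $x_0$, and vanishes outside $B$. H\"older's inequality gives
\[
0<\|u\|_{L_2(\Q)}\le\Q(B)^{1/4}\|u\|_{L_4(\Q)}\le K\,\Q(B)^{1/4}\|u\|_{L_2(\Q)} .
\]
So every such ball has mass at least $K^{-4}$. Taking disjoint balls shows that the support has at most $K^4$ points. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R=\|g\|$ and $\eta=\rho/\sqrt N$. The vector $g_0$ is the projection of $\hat\mu$ onto the closest of the subspaces $\R\phi(\tilde x_j)$, $j\in[m]$. Consequently,
\begin{equation}\label{eq:pythagoras}
S_n^2=\|g_0\|^2+R^2,\qquad R\le\min_{j\in[m]}\|\hat\mu-\phi(\tilde x_j)\|.
\end{equation}
We use two events.
\begin{itemize}
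\item \tb{Nystr\"om points.} Each $\|\hat\mu-\phi(\tilde x_j)\|^2$ has mean $\hat\tau$. By Markov's inequality and independence, $R^2\le2\hat\tau$ with probability at least $1-2^{-m}\ge1-\delta/2$.
\item \tb{Sketch.} Given the Nystr\"om points, \eqref{eq:sketch-root} and Lemma~\ref{lem:median} show that $|\hat R-R|\le11\eta$ with probability at least $1-\delta/2$.
\end{itemize}
Suppose that both occur. Then $(R-22\eta)_+\le(\hat R-11\eta)_+\le R$. Together with \eqref{eq:estimator}, \eqref{eq:pythagoras}, and $\tilde S\le S_n$, this gives $\tilde S\le\hat S\le S_n$ and
\begin{equation}\label{eq:gap}
S_n^2-\hat S^2\le R^2-(R-22\eta)_+^2\le44\eta R.
\end{equation}
If $S_n=0$, \eqref{eq:sandwich} follows. Otherwise,
\[
S_n-\hat S\stackrel{(a)}{\le}\frac{44\rho R}{\sqrt N\,S_n}
\stackrel{(b)}{\le}\frac{44b}{\sqrt N}\big(\sqrt{\hat\tau}+2S_n\big)\frac R{S_n}
\stackrel{(c)}{\le}\frac{44b\,(1+2\sqrt2)\sqrt{\hat\tau}}{\sqrt N}\le170\,b\sqrt{\frac{\hat\tau}N}.
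\]
For (a), divide \eqref{eq:gap} by $S_n+\hat S\ge S_n$. For (b), use $\frac1n\sum_i\|\phi(x_i)\|\le\sqrt{\hat\kappa}\le\sqrt{\hat\tau}+S_n$ and $\|g_0\|\le S_n$. For (c), use $R\le S_n$ on the first summand and $R\le\sqrt{2\hat\tau}$ on the second. This proves \eqref{eq:sandwich}.

Finally, $|S-S_n|\le\|\hat\mu-\mu\|$ and $0\le S_n-\hat S\le S_n-\tilde S\le\|(I-P_m)\hat\mu\|$, which gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

On one block, $\E\|\hat\mu-\mu\|^2=\tau/n_0$ and $\E\hat\tau\le\tau$. By Markov's inequality, each of the bounds $\|\hat\mu-\mu\|^2\le16\tau/n_0$ and $\hat\tau\le16\tau$ fails with probability at most $1/16$. Theorem~\ref{thm:main} applies conditionally on the block, since $m=4=\log_216$. Hence, with probability at least $3/4$, the block estimate is within $(4+680b)\sqrt{\tau/n_0}$ of $S$.

The blocks are independent, so Lemma~\ref{lem:median} gives the same bound for $\hat S_{\mathrm{med}}$ with probability at least $1-\delta$. Inequality \eqref{eq:cor} follows from $n_0\ge n/(2q)$ and $q\lesssim\log(1/\delta)$. By Remark~\ref{rem:runtime}, the total expected cost is $\O(qn_0\log(en_0))=\O(n\log n)$. \qed

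\subsection{Proof of Theorem~\ref{thm:lower}}

We construct logarithmically many alternatives that must each be distinguished from one null instance, and bound the total information gathered about them.

\paragraph{Step 1: instances.}
Choose $\varphi_1,\ldots,\varphi_n\in C_c^\infty(\R)$ with disjoint supports, $\varphi_i(x_i)=0$, and $\varphi_i'(x_i)=1$. For $\omega\in\{-1,1\}^n$, let $\varphi_\omega=\sum_i\omega_i\varphi_i$. Any law $\nu$ of $\omega$ defines
\[
k(x,y)=\E_{\omega\sim\nu}\varphi_\omega(x)\varphi_\omega(y),\qquad z(x,\omega)=s(x)\varphi_\omega(x)+\varphi_\omega'(x).
\]
As the supports are disjoint, $|z(x,\omega)|$ does not depend on $\omega$. Thus Assumption~\ref{ass:features} holds with $b=1$. Moreover, $z(x_i,\omega)=\omega_i$ and $S_n^2=\E(\frac1n\sum_i\omega_i)^2$.

The null instance has uniform $\nu$, so $S_n=n^{-1/2}\le\varepsilon$. For integers $\ell\ge0$, let
\[
t_\ell=4^\ell,\qquad\eta_\ell=2^{-\ell}/16,\qquad\alpha_\ell=16\varepsilon^2/\eta_\ell^2=4096\,\varepsilon^2t_\ell,
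\]
and let $\mathcal L=\{\ell:\alpha_\ell\le1/2\}$. Since $\varepsilon\le1/100$, we have $|\mathcal L|\gtrsim\log(1/\varepsilon)$. In alternative $\ell\in\mathcal L$, a feature receives a bias equal to $0$, $\eta_\ell$, or $-\eta_\ell$, with probabilities $1-\alpha_\ell$, $\alpha_\ell/2$, and $\alpha_\ell/2$. Its coordinates are then i.i.d.\ signs with this mean. Here
\[
S_n^2=\frac1n+\Big(1-\frac1n\Big)16\varepsilon^2\ge16\varepsilon^2 .
\]

Halt the algorithm if it attempts to read more than $12M$ entries. By Markov's inequality, it still succeeds with probability at least $2/3$. We may assume that it never rereads an entry and opens columns in increasing order, so only finitely many columns are involved. Let $\P_*$ and $\P_\ell$ be the laws of its transcript, including its internal randomness, under the null and under alternative $\ell$. Comparing the output with $5\varepsilon/2$ shows that their total variation distance is at least $1/3$. By Pinsker's inequality,
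\begin{equation}\label{eq:kl-lower}
\KL(\P_*\|\P_\ell)\ge2/9\quad\text{for all }\ell\in\mathcal L .
\end{equation}

\paragraph{Step 2: one scale.}
Fix $\ell\in\mathcal L$ and drop it from $t_\ell,\eta_\ell,\alpha_\ell$. All expectations below are under $\P_*$, where each answer is a fair sign independent of the past. Let $c_j$ be the number of entries read in column $j$, let $\xi_{j1},\ldots,\xi_{jc_j}$ be their values, and set
\[
\Lambda_j=\frac12\prod_{l\le c_j}(1+\eta\xi_{jl})+\frac12\prod_{l\le c_j}(1-\eta\xi_{jl}),\qquad y_j=\alpha(\Lambda_j-1)\ge-\frac12 .
\]
Then $\mathrm d\P_\ell/\mathrm d\P_*=\prod_j(1+y_j)$. As the queries proceed, the running value of $\Lambda_j$ is a bounded martingale, so $\E y_j=0$. Let $\Lambda_j'$ be this martingale stopped when column $j$ has been read $t$ times, or at termination if that comes first. We obtain
\begin{align*}
\KL(\P_*\|\P_\ell)&=\sum_j\E\big[y_j-\log(1+y_j)\big]\\
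&\stackrel{(a)}{\le}\alpha\sum_j\E\big[(\Lambda_j-1)^2\mathbf 1_{c_j<t}+(\Lambda_j+1)\mathbf 1_{c_j\ge t}\big]\\
&\stackrel{(b)}{=}\alpha\sum_j\E\big[(\Lambda_j'-1)^2\mathbf 1_{c_j<t}+(\Lambda_j'+1)\mathbf 1_{c_j\ge t}\big]\\
&\stackrel{(c)}{\le}\alpha\sum_j\E\big[(\Lambda_j'-1)^2+3\cdot\mathbf 1_{c_j\ge t}\big]
\stackrel{(d)}{\le}\frac{4\alpha}{t^2}\sum_j\E\min(c_j,t)^2 .
\end{align*}
In (a), we use $y-\log(1+y)\le\min(y^2,|y|)$ for $y\ge-1/2$, and $\alpha\le1$. Step (b) is optional stopping: the event $\{c_j\ge t\}$ is determined at the stopping time, and $\Lambda_j=\Lambda_j'$ off this event. Step (c) follows from $\lambda+1\le(\lambda-1)^2+3$. In (d), we apply Lemma~\ref{lem:likelihood} and $\mathbf 1_{c_j\ge t}\le\min(c_j,t)^2/t^2$.

\paragraph{Step 3: all scales.}
The law of the $c_j$ under $\P_*$ does not depend on $\ell$. For any $c\ge0$, summing two geometric series gives
\[
\sum_{\ell\ge0}\frac{\min(c,t_\ell)^2}{t_\ell}=\sum_{t_\ell\le c}t_\ell+\sum_{t_\ell>c}\frac{c^2}{t_\ell}\le3c .
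\]
Combining this with \eqref{eq:kl-lower}, Step~2, and $\alpha_\ell=4096\,\varepsilon^2t_\ell$ yields
\[
\log(1/\varepsilon)\lesssim\sum_{\ell\in\mathcal L}\KL(\P_*\|\P_\ell)\lesssim\varepsilon^2\,\E\sum_jc_j\le12\,\varepsilon^2M,
\]
as claimed. \qed

\section{AUXILIARY RESULTS}\label{sec:aux}

Lemma~\ref{lem:last} bounds the last time a running mean is too short. Lemma~\ref{lem:median} is the usual median argument. Lemma~\ref{lem:likelihood} controls a stopped likelihood ratio.

\begin{lemmaA}[Last underestimation time]\label{lem:last}
Let $Z_1,Z_2,\ldots$ be i.i.d.\ with $\|Z_t\|\le1$ and mean $f$, and let $u=\|f\|^2$. Then $L=\sup\{t\ge1:\|\bar Z_t\|^2<u/4\}$, with $\sup\emptyset=0$, satisfies $u\,\E L\le8$.
\end{lemmaA}
\begin{proof}
If $u=0$, then $L=0$. Otherwise, $V_l=\langle Z_l,f\rangle/\sqrt u$ lies in $[-1,1]$ and has mean $\sqrt u$. By Theorem~\ref{thm:classical}(1),
\[
M_t=\exp\Big(\frac{\sqrt u}2\sum_{l\le t}(\sqrt u-V_l)-\frac{tu}8\Big)
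\]
is a supermartingale with $M_0=1$. If $\|\bar Z_r\|<\sqrt u/2$, then $M_r\ge e^{ru/8}$. Theorem~\ref{thm:classical}(3) therefore gives $\P(L\ge t)\le\P(\sup_rM_r\ge e^{tu/8})\le e^{-tu/8}$. Summing over $t\ge1$ yields $\E L\le(e^{u/8}-1)^{-1}\le8/u$.
\end{proof}

\begin{lemmaA}[Median]\label{lem:median}
If each of $q$ independent random variables lies in a fixed interval with probability at least $3/4$, then their median does so with probability at least $1-e^{-q/8}$.
\end{lemmaA}
\begin{proof}
The median can miss the interval only if at least $q/2$ of the variables do. The expected number of misses is at most $q/4$, so Theorem~\ref{thm:classical}(2) gives the claim.
\end{proof}

\begin{lemmaA}[Stopped likelihood ratio]\label{lem:likelihood}
Let $D_1,\ldots,D_r$ be martingale differences with values in $\{-1,0,1\}$ such that $\sigma=\sum_lD_l^2\le t$, where $t\ge1$. Let $\eta=1/(16\sqrt t)$. Then $\Lambda=\frac12\prod_l(1+\eta D_l)+\frac12\prod_l(1-\eta D_l)$ satisfies $\E(\Lambda-1)^2\le\E\sigma^2/t^2$.
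\end{lemmaA}
\begin{proof}
With $W=\sum_lD_l$ and $\zeta=\operatorname{artanh}\eta\le2\eta$, we have $\Lambda=(1-\eta^2)^{\sigma/2}\cosh(\zeta W)$. Hence
\[
-\eta^2\sigma\le\Lambda-1\le\cosh(2\eta W)-1 .
\]
Expanding $(\cosh y-1)^2=\frac12\cosh2y-2\cosh y+\frac32$ shows that it is at most $\sum_{j\ge2}(2y)^{2j}/(2j)!$. For $j\ge2$, Theorem~\ref{thm:burkholder} gives
\[
\E W^{2j}\le(2j)^{2j}\,\E\sigma^j\le e^{2j}(2j)!\,t^{j-2}\,\E\sigma^2 .
\]
Consequently,
\[
\E(\Lambda-1)^2\le\frac{\E\sigma^2}{t^2}\Big[(\eta^2t)^2+\sum_{j\ge2}(16e^2\eta^2t)^j\Big].
\]
Since $\eta^2t=1/256$ and $e^2/16<1/2$, the bracket is smaller than $1$.
\end{proof}

\section{EXTERNAL STATEMENTS}\label{sec:external}

\begin{theoremA}[\citealt{hoeffding63,mcdiarmid89,ville39}]\label{thm:classical}~
\begin{enumerate}[label=(\arabic*)]
\item If $V$ takes values in $[-1,1]$, then $\E e^{\lambda(V-\E V)}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
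\item Let $G$ be a function of $t$ independent variables that changes by at most $c$ when one of them is changed. Then $\P(G\ge\E G+y)\le e^{-2y^2/(tc^2)}$ for all $y\ge0$.
\item If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\P(\sup_tM_t\ge y)\le1/y$ for all $y>0$.
\end{enumerate}
\end{theoremA}

\begin{theoremA}[\citealt{burkholder88}]\label{thm:burkholder}
For real martingale differences $D_1,\ldots,D_r$ and $q\ge2$,
\[
\E\Big|\sum_{l=1}^rD_l\Big|^q\le(q-1)^q\,\E\Big(\sum_{l=1}^rD_l^2\Big)^{q/2}.
\]
\end{theoremA}

\end{document}
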